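# Certified complex ICA using a generalized uncorrelating transform

Claude

*Autonomous unpublished manuscript*

**Abstract**

Close circularity coefficients have been proposed as a warning that the generalized uncorrelating transform (GUT) has failed to separate some sources. We turn this warning into a confidence statement. One symmetrized GUT gives a separating matrix estimate and an explicit bound on the interference in each output. For i.i.d. observations of a noiseless square mixture, the bounds hold simultaneously with prescribed probability, at every sample size and for all independent non-degenerate sources. No moments, densities, symmetry or identifiability are assumed, and a stated number of outliers is allowed. With a random weight function and a large enough tuning constant, the bound is of order $n^{-1/2}$ for every identifiable source in clean data. Its order is optimal along bounded Lipschitz perturbations of normal sources. Given rough pilot estimates, bounded sixth moments and kurtoses bounded away from zero, $d$ sources are certified to accuracy $\sqrt{d\log d/n}$. For clean data we also construct intervals that keep finite-sample coverage for all sources, and asymptotically attain the Cramér–Rao bound when all sources are identifiable and have finite variance and Fisher information. The finite-sample constants are conservative.

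**Keywords:** Blind source separation; Confidence set; Non-circular complex random vector; Robustness; Weak identification

## 1. Introduction

A method for independent component analysis (ICA) returns a matrix whether or not the sources can be separated. The user sees neither the sources nor the mixing matrix, and so cannot check the answer directly. Ollila and Koivunen [1, Section 4.2] pointed out that their GUT, which extends the strong-uncorrelating transform [2], has a "built-in warning": it also returns circularity coefficients, and nearly equal coefficients suggest poor separation. They did not quantify the warning or show that well-spaced sample coefficients imply good separation.

The underlying question is whether the data alone can certify a separation. Resampling diagnostics [3] have no finite-sample guarantee. Efficient asymptotic theory [4] concerns a fixed regular, identifiable model. Finite-sample error bounds [5,6] involve moment bounds and measures of non-normality of the unobserved sources. Near a non-identifiable model, intervals of Wald type are in general invalid [7]. The usual remedy is to test every candidate matrix and report those not rejected [8,9]. With a permutation test this can be made exact. However, the resulting set is implicit, and bounding its extent is a non-convex global search in order $d^2$ variables.

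We show that no search is needed. For a suitable GUT, the interference in output $a$ is at most

$$r_a=\frac{8\varepsilon}{\omega\gamma_a}$$

with probability at least $1-\alpha$, simultaneously for all $a$ (Theorem 1). Here $\gamma_a$ is the observed gap around the $a$th circularity coefficient, $\omega$ is an observed eigenvalue, and $\varepsilon$ is an explicit number that does not depend on the sources. The sources need only be independent and non-degenerate.

We then show that this generality costs little asymptotically. With suitable weights and tuning, the bound decreases at rate $n^{-1/2}$ for every source that is identifiable at all (Theorem 2). It has the best possible order along regular perturbations of normal sources (Theorem 3). Under moment and kurtosis conditions, and given a rough pilot, it is of order $\sqrt{d\log d/n}$ (Theorem 4). A one-step refinement gives intervals that are valid in finite samples for all sources and asymptotically efficient for regular ones (Theorem 5). To our knowledge, no explicit error bound with the properties in Theorems 1 and 2 was previously available for real or complex ICA.

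Several ingredients are known. Symmetrization was used in [1,10,11] to make population scatter matrices diagonal; we use the same symmetry in the sample. The scatter estimator is the complex form of the $t$ M-estimator [12]. Reweighted covariance matrices and Gaussian damping appear in [5,13,14,15]. Our identification argument is a damped complex version of Lukacs's characterization of the normal law [16]. Romano and Wolf [17] combined finite-sample coverage with asymptotic efficiency for the mean of a bounded variable, and the use of a preliminary confidence set follows [18]. The main new step is to show that a suitably scaled true separating matrix nearly solves the sample GUT equations, whatever the sources, and that two observable numbers then locate it.

Section 2 gives preliminaries. Section 3 defines the estimator and states its coverage. Section 4 studies the size of the bounds, and Section 5 gives the efficient intervals. Section 6 concludes. Appendix A treats the M-estimator and Appendix B contains the remaining proofs.

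## 2. Complex-valued ICA: preliminaries

### 2.1. Notations

The transpose, conjugate and conjugate transpose are written $(\cdot)^T$, $(\cdot)^*$ and $(\cdot)^H$. The Euclidean and spectral norms are $\|\cdot\|$, and $\|\cdot\|_F$ is the Frobenius norm. Hermitian matrices are compared in the positive semidefinite order. An *ambiguity matrix* has exactly one non-zero entry in each row and column.

Every complex symmetric matrix has a Takagi factorization $U\Lambda U^T$, where $U$ is unitary and the diagonal matrix $\Lambda$ holds the singular values.

### 2.2. Model and identifiability

Let $d\ge2$ and

$$z=As, \tag{1}$$

where $A\in\mathbb C^{d\times d}$ is non-singular and $s_1,\dots,s_d$ are independent and not almost surely constant. Real mixtures are a special case. We observe $n=2m$ independent copies of $z$. Up to $k$ of them may be replaced by arbitrary vectors, chosen with full knowledge of the sample and the procedure.

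A complex variable is *normal* if its real and imaginary parts are jointly normal, possibly on a line. Its circularity coefficient is $|E(s-Es)^2|/E|s-Es|^2$. We call $s_j$ *identifiable* unless it is normal and has the same circularity coefficient as another normal source. Two such sources, once standardized, remain independent under every real rotation, so no method can recover them [2].

### 2.3. Interference

Given a non-singular estimate $\hat W$, let $G$ be $\hat WA$ with its columns scaled to unit length. The *interference* in output $a$ is

$$\iota_a=\left(1-\frac{\max_j|G_{aj}|^2}{\sum_j|G_{aj}|^2}\right)^{1/2}.$$

This is the sine of the angle between row $a$ of $G$ and the nearest coordinate axis. It does not depend on the order, scales or phases of the sources. A source attaining the maximum *dominates* output $a$.

## 3. GUT with error bounds

### 3.1. Definition

Fix $K>d$, a level $\alpha\in(0,1)$, and a measurable weight $g:\mathbb C^d\to\mathbb C$ with $|g|\le1$. The weight may be random if it is independent of the sample. Put

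$$\varepsilon=\varepsilon(\alpha)=\sqrt{\frac{2KL}{m}}+\frac{2KL}{3m}+\frac{Kk}{m},\qquad L=\log\frac{4d}{\alpha}. \tag{2}$$

Form the differences $x_t=z_{2t-1}-z_{2t}$ and the sums $q_t=z_{2t-1}+z_{2t}$, $t=1,\dots,m$.

(a) Find the positive definite solution of
$$\hat C=\frac1m\sum_t\frac{x_tx_t^H}{1+x_t^H\hat C^{-1}x_t/K}.$$
Put $B=\hat C^{-1/2}$, $v_t=Bx_t$ and $\rho_t=\|v_t\|^2/K$.

(b) Compute the Takagi factorization
$$\hat P=\frac1m\sum_t g(q_t)e^{-\rho_t}v_tv_t^T=\hat U\operatorname{diag}(\hat\lambda_a)\hat U^T,\qquad \hat\lambda_1\ge\dots\ge\hat\lambda_d,$$
and set $\hat W=\hat U^HB$.

(c) Report $r_a=8\varepsilon/(\omega\gamma_a)$, where
$$\gamma_a=\min_{b\ne a}|\hat\lambda_a-\hat\lambda_b|,\qquad \omega=\lambda_{\min}\left(\frac1m\sum_t\frac{v_tv_t^H}{(1+\rho_t)^2}\right).$$

The solution in (a) is unique when it exists (Lemma 1), and is computed by the usual fixed-point iteration [12]. If it does not exist, set $\hat W=I$ and $r_a=1$. A bound $r_a\ge1$ makes no claim.

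### 3.2. Coverage

**Theorem 1.** *For every model (1) and every $m\ge1$,*

$$\Pr\{\iota_a\le r_a\text{ for all }a=1,\dots,d\}\ge1-\alpha. \tag{3}$$

*The following can be included in the event in (3). If $r=(\sum_ar_a^2)^{1/2}\le1/4$, then there is a matrix $\Delta$ with zero diagonal and $\|\Delta\|_F\le2r$ such that $(I+\Delta)\hat WA$ is an ambiguity matrix.*

The theorem covers tied coefficients, several normal sources, skew and discrete sources, and arbitrarily heavy tails. Some outputs may be certified while others are not.

**Example 1.** For $g\equiv1$, steps (a) and (b) define a GUT in the sense of [1], applied to differences. It pairs an M-estimator of scatter with a weighted spatial pseudo-covariance matrix. The $\hat\lambda_a$ are its circularity coefficients, so (3) is a quantitative form of the warning in [1].

## 4. Application to ICA: size of the bounds

### 4.1. Population gaps

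Let $s'$ be an independent copy of $s$, and put

$$\xi=s-s',\qquad\sigma=s+s',\qquad\rho=\|\xi\|^2/K,\qquad p=\min_j\Pr(\xi_j\ne0)>0.$$

If $K>d/p$, the sources can be rescaled, with the factors absorbed in $A$, so that

$$E\frac{|\xi_j|^2}{1+\rho}=1,\qquad j=1,\dots,d \tag{4}$$

(Lemma 2). With this scaling, define

$$\omega_0=\min_jE\frac{|\xi_j|^2}{(1+\rho)^2},\qquad \pi_j(g)=E[g(A\sigma)e^{-\rho}\xi_j^2],\qquad \Gamma_j=\min_{i\ne j}\big||\pi_j(g)|-|\pi_i(g)|\big|.$$

**Proposition 1.** *Let $K>d/p$ and $\alpha'\in(0,1)$, and suppose that $\varepsilon(\alpha')\le\omega_0\Gamma_j/64$. With probability at least $1-2\alpha'$, the matrix $\hat C$ exists and source $j$ dominates an output $a$ with*

$$r_a\le\frac{64\,\varepsilon(\alpha)}{\omega_0\Gamma_j}.$$

### 4.2. Every identifiable source is certified

Identically distributed sources have $\Gamma_j=0$ when $g\equiv1$. The sums $q_t$, which ordinary symmetrization discards, break such ties. A *random weight* is

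$$g(q)=c_1e^{-\|q-q^{(1)}\|^2}+c_2e^{-\|q-q^{(2)}\|^2}, \tag{5}$$

where $(c_1,c_2,q^{(1)},q^{(2)})\in\mathbb C^{2+2d}$ is drawn from any density supported on $|c_1|+|c_2|\le1$.

**Theorem 2.** *Fix a model (1), a level $\alpha$ and $K>d/p$. For almost every weight (5), there are constants $c,C>0$ with the following property. If $k\le cn$, then with probability tending to one every identifiable source dominates an output $a$ with*

$$r_a\le C\,(n^{-1/2}+k/n).$$

The other sources need not be identifiable. For sources without atoms, $p=1$. If $p$ is unknown, one can use $K=2d,4d,\dots$ at levels $\alpha/2,\alpha/4,\dots$, stopping once $K\ge m$. All the bounds then hold simultaneously, and Theorem 2 applies to each fixed $K>d/p$ in the list.

**Example 2.** Mix two equiprobable BPSK signals, an equiprobable 8-QAM signal and a circular normal signal. The BPSK signals violate the distinctness condition of [1]. Here $p=1/2$, so any $K>8$ certifies all four sources at rate $n^{-1/2}$ when $k=0$.

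### 4.3. Nearly normal sources

Let $\mathcal N$ be a centered non-degenerate normal law on $\mathbb C$. Let $h_1,\dots,h_d$ be bounded real Lipschitz functions with zero mean and positive variance under $\mathcal N$.

**Theorem 3.** *Let source $j$ have density $1+\tau_nh_j$ with respect to $\mathcal N$, where $\tau_n\to0$ and $\tau_n\sqrt n\to\infty$. Fix $A$, $\alpha$ and $K>d$, and let $k=0$.*

*(i) For almost every weight (5), there is a $C$ such that $\max_ar_a\le C/(\tau_n\sqrt n)$ with probability tending to one.*

*(ii) There is a $c>0$ such that, for large $n$, every procedure satisfying (3) for all models has $\max_ar_a\ge c/(\tau_n\sqrt n)$ with probability at least $1-3\alpha$.*

The procedure therefore adapts to the strength of identification without knowing $\tau_n$ or the $h_j$.

### 4.4. Many sources

Since $0\le\hat\lambda_a\le1$, the smallest gap of a single GUT is at most $1/(d-1)$. This loss disappears if each source has its own weight. Write $\kappa_j=E|s_j|^4-2-|Es_j^2|^2$ for the kurtosis of a standardized source.

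**Theorem 4.** *For every $M\ge1$ there are positive constants $T,C_0,C,c$ with the following property. Suppose that $Es_j=0$, $E|s_j|^2=1$, $E|s_j|^6\le M$ and $|\kappa_j|\ge1/M$ for all $j$. Put $h(u)=(u^*)^2/(T+|u|^2)$. Let pilot vectors $w_j$ and numbers $|\mu_j|\le1$ be given, with*

$$E|w_j^Tz-s_j|^2\le c^2,\qquad |\mu_j-Eh(w_j^TA\sigma)|\le c.$$

*Run the algorithm with $K=C_0d$, $k=0$ and level $\alpha/d$ for each weight $g_j(q)=(h(w_j^Tq)-\mu_j)/2$. If $n\ge Cd\log(d/\alpha)$, then with probability at least $1-\alpha$ every source $j$ dominates an output $a$ of run $j$ with*

$$r_a\le C\sqrt{\frac{d\log(d/\alpha)}{n}}.$$

The pilot needs only constant accuracy, and can come from a separate sample. Up to the logarithm, the rate equals the minimax estimation rate for real mixtures [6, Theorem 2.1]. If the assumptions fail or the pilot is wrong, the bounds of all $d$ runs still hold jointly with probability at least $1-\alpha$.

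## 5. Efficient confidence intervals

Let $k=0$. Split the sample into blocks of sizes $n_1,n_1,N$, where $n_1=2\lceil n^{2/3}\rceil$ and $N=n-2n_1$. If $N<1$, report the whole line. Put $J=\lceil\log n\rceil$ and $\eta=\alpha/(10J)$. Let $Z$ be the upper $(\alpha-5\eta)/2$ quantile of the standard normal law.

Let $f_1,f_2,\dots$ list the functions $\cos\operatorname{Re}(\zeta^*u)$ and $\sin\operatorname{Re}(\zeta^*u)$, with $\zeta$ in a countable dense subset of $\mathbb C$. Order them so that $|\zeta|\le l$ for $f_l$.

(a′) Apply Section 3.1 to the first block at level $\eta$, obtaining $\hat W$ and $r$. If $r>1/4$, report the whole line.

Let $\Delta^\circ$ be a zero-diagonal matrix of least Frobenius norm for which $(I+\Delta^\circ)\hat WA$ is an ambiguity matrix, with ties broken by a fixed rule. Thus $(I+\Delta^\circ)\hat W$ is the true separating matrix, with the order and scales set by $\hat W$. Regard zero-diagonal matrices as vectors in $\mathbb R^{2d(d-1)}$. The target is $\theta=b^T\Delta^\circ$, where the unit vector $b$ may depend on the first block. Up to known affine maps, such targets include the real and imaginary parts of every entry of the true separating matrix.

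For a block of vectors $y_t=\hat Wz_t$, let $S(\Delta)$ be the vector of sample covariances between

$$f_l([(I+\Delta)y]_i)\quad\text{and}\quad f_{l'}([(I+\Delta)y]_j),\qquad i<j,\quad l,l'\le J.$$

Let $\dot S$ be its Jacobian at $0$. Let $\varphi_t$ be the vector of products of sample-centered features whose average is $S(0)$, and let $\hat\Sigma$ be the average of $\varphi_t\varphi_t^T$.

(b′) On the second block, let $\beta$ minimize $\beta^T(\hat\Sigma+I/J)\beta$ subject to $\dot S^T\beta=b$. Put $\beta=0$ if the constraint is infeasible.

(c′) On the last block, compute $\hat\theta=-\beta^TS(0)$, $\chi=2rJ(N^{-1}\sum_t\|y_t\|^2)^{1/2}$ and

$$H=Z\sqrt{\frac{\beta^T\hat\Sigma\beta}{N}}+2r\|\dot S^T\beta-b\|+\|\beta\|_1\left(3\chi^2+\frac{4Z\chi}{\sqrt N}+\frac{8Z+5}{\eta^2N}\right).$$

Report $[\hat\theta-H,\hat\theta+H]$.

To state efficiency, put $s^\circ=(I+\Delta^\circ)\hat Wz$. If $s_i^\circ$ has a density on $\mathbb C$ with finite Fisher information, let $\psi_i$ be minus the gradient of its logarithm, viewed as a complex number. Define the score vector $\ell$ and the information $\mathcal I$ by

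$$\ell^T\Delta=\sum_{i\ne j}\operatorname{Re}\big[\psi_i(s_i^\circ)^*\Delta_{ij}(s_j^\circ-Es_j^\circ)\big],\qquad\mathcal I=E[\ell\ell^T],$$

with the first block held fixed. To first order, $b^T\mathcal I^{-1}b/n$ is the Cramér–Rao bound for $\theta$, even if the source densities are known up to location (cf. [4]).

**Theorem 5.** *(i) For every model (1) and every $n$, the interval contains $\theta$ with probability at least $1-\alpha$.*

*(ii) Fix a model in which all sources are identifiable, have finite variance, and have densities on $\mathbb C$ with finite Fisher information. Then $\mathcal I$ is non-singular. For fixed $K>d$ and almost every weight (5), the ratio $H/\sqrt{b^T\mathcal I^{-1}b/n}$ converges in probability to the upper $\alpha/2$ normal quantile.*

## 6. Conclusions

Within the ICA model, the quality of a separation can be certified from the data without assumptions on the source distributions. The certificate consists of the gaps between the circularity coefficients of a symmetrized GUT and one further eigenvalue. With suitable tuning it eventually detects every identifiable source. For regular sources it can be refined to intervals of asymptotically optimal length.

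The constants have not been optimized, and we report no simulations. For instance, with $d=3$, $K=6$, $\alpha=0.05$ and $\omega\gamma_a=0.05$, a bound below one needs over three million observations. Non-trivial bounds also require an outlier fraction of order $1/K$ or less. Additive noise and dependent sources are not covered.

## Appendix A. The M-estimator of scatter

For vectors $v_1,\dots,v_m$ and $V>0$, put

$$F_v(V)=\frac1m\sum_t\frac{v_tv_t^H}{1+v_t^HV^{-1}v_t/K},\qquad \Omega_v=\frac1m\sum_t\frac{v_tv_t^H}{(1+\|v_t\|^2/K)^2}.$$

The map $F_v$ is increasing, and $F_{Gv}(GVG^H)=GF_v(V)G^H$ for non-singular $G$.

**Lemma 1.** *Let $\Omega_v\ge\omega I$ with $\omega>0$, and let $0\le\delta=\varepsilon/\omega<1$.*

*(i) Suppose that $F_v(I)=I$. If $F_v(V)\le(1+\varepsilon)V$, then $V\ge(1-\delta)I$. If $F_v(V)\ge(1-\varepsilon)V$, then $V\le(1-\delta)^{-1}I$. In particular, the fixed point is unique.*

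*(ii) If $\|F_v(I)-I\|\le\varepsilon$, then $F_v$ has a fixed point between $(1-\delta)I$ and $(1-\delta)^{-1}I$.*

**Proof.** With $\rho_t=\|v_t\|^2/K$,

$$\frac{F_v(cI)}c-F_v(I)=\frac{1-c}m\sum_t\frac{v_tv_t^H}{(c+\rho_t)(1+\rho_t)}.$$

The right side is at least $(1-c)\omega I$ for $0<c\le1$, and at most $-(1-1/c)\omega I$ for $c\ge1$.

(i) If $c=\lambda_{\min}(V)\le1$, then
$$(1+\varepsilon)V\ge F_v(V)\ge F_v(cI)\ge c[1+(1-c)\omega]I.$$
Taking smallest eigenvalues gives $1-c\le\delta$. If $c=\lambda_{\max}(V)\ge1$, then likewise $(1-\varepsilon)V\le c[1-(1-1/c)\omega]I$, so $1-1/c\le\delta$.

(ii) The same inequalities give $F_v(cI)\ge cI$ at $c=1-\delta$, and $F_v(cI)\le cI$ at $c=(1-\delta)^{-1}$. The iterates from $(1-\delta)I$ therefore increase to a fixed point in the stated range. ∎

The lemma and its proof also hold with expectations in place of averages.

**Lemma 2.** *If $K>d/p$, there is a unique positive scaling of the sources for which (4) holds.*

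**Proof.** For $w\in\mathbb R^d$, let

$$\Phi(w)=K\,E\log\frac{K+\sum_je^{-w_j}|\xi_j|^2}{K+\|\xi\|^2}+\sum_jw_j.$$

The logarithm is bounded in modulus by $\max_j|w_j|$. Stationarity of $\Phi$ is (4) for the rescaled differences $e^{-w_j/2}\xi_j$. In terms of these, Cauchy–Schwarz bounds the Hessian below by $\operatorname{diag}(E[|\xi_j|^2/(1+\rho)^2])>0$. By dominated convergence,

$$\lim_{u\to\infty}\frac{\Phi(uw)}u=K\,E\max\big(\{0\}\cup\{-w_j:\xi_j\ne0\}\big)+\sum_jw_j.$$

This is positive if $w\ge0$ and $w\ne0$. Otherwise, for $w\ne0$, it is at least $(Kp-d)|\min_jw_j|>0$. Hence $\Phi$ has exactly one stationary point. ∎

## Appendix B. Proofs

We use the matrix Bernstein inequality [19, Theorem 1.6] in the following form. Let $X_1,\dots,X_m$ be independent centered $d\times d$ matrices with $\|X_t\|\le K$, $\sum_tEX_tX_t^H\le mKI$ and $\sum_tEX_t^HX_t\le mKI$. Then

$$\Pr\left\{\Big\|\frac1m\sum_tX_t\Big\|>\sqrt{\frac{2KL}m}+\frac{2KL}{3m}\right\}\le2de^{-L}=\frac\alpha2. \tag{B.1}$$

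Write $P_y=m^{-1}\sum_tg(q_t)e^{-\|y_t\|^2/K}y_ty_t^T$. Replacing $k$ pairs $(y_t,q_t)$ changes each of $F_y(I)$, $\Omega_y$ and $P_y$ by at most $Kk/m$ in norm. Indeed, the summands of the first two lie between $0$ and $KI$, and those of the third have norm at most $K/e<K/2$.

**Lemma 3.** *Let $v_t$ be the whitened differences from step (a), and write $v_t=Gy_t$. Suppose that $\delta\le1/8$ and*

$$(1-\delta)I\le GG^H\le(1-\delta)^{-1}I,\qquad\|P_y-\Lambda\|\le\delta,$$

*where $\Lambda$ is complex diagonal with $\|\Lambda\|\le1$. Number the coordinates so that $|\Lambda_{aa}|$ decreases. Then:*

*(i) $|\hat\lambda_a-|\Lambda_{aa}||\le3.5\delta$ for all $a$.*

*(ii) If $\delta\le\gamma_a/8$, then, after the columns of $\hat U^HG$ are scaled to unit length, the angle between its row $a$ and axis $a$ has sine at most $8\delta/\gamma_a$.*

*(iii) If $\delta\le\gamma_a/16$, then row $a$ of $\hat U^HG$ is within $7\delta/\gamma_a$ of a unit vector on axis $a$.*

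**Proof.** Put $u_t=v_t/\sqrt{1+\rho_t}$, so that $m^{-1}\sum_tu_tu_t^H=I$. Cauchy–Schwarz gives

$$\Big\|\frac1m\sum_tc_tu_tu_t^T\Big\|\le\max_t|c_t|. \tag{B.2}$$

In particular, $\hat\lambda_a\le1$ and $\gamma_a\le1$.

Let $\delta'=\delta/(1-\delta)\le8\delta/7$. The number $\rho_t'=\|y_t\|^2/K$ lies between $(1-\delta)\rho_t$ and $\rho_t/(1-\delta)$. Hence

$$(1+\rho_t)|e^{-\rho_t}-e^{-\rho_t'}|\le\delta'\rho_t(1+\rho_t)e^{-7\rho_t/8}\le1.05\,\delta'.$$

By (B.2), $\|\hat P-GP_yG^T\|\le1.05\delta'$. Also $\|G(P_y-\Lambda)G^T\|\le\delta'$.

Let $Q$ be the unitary polar factor of $G$. Then $\|G-Q\|\le e_0=(1-\delta)^{-1/2}-1$, and $2e_0+e_0^2=\delta'$. Thus $\|G\Lambda G^T-Q\Lambda Q^T\|\le\delta'$, and altogether

$$\|\hat P-Q\Lambda Q^T\|\le3.05\,\delta'\le3.5\,\delta.$$

Weyl's inequality for singular values gives (i).

Let $\hat u_a$ be column $a$ of $\hat U$ and put $w=Q^H\hat u_a$. From $\hat P\hat u_a^*=\hat\lambda_a\hat u_a$ we get $\|\Lambda w^*-\hat\lambda_aw\|\le3.5\delta$. For $i\ne a$, part (i) gives $||\Lambda_{ii}|-\hat\lambda_a|\ge\gamma_a-3.5\delta$. Therefore

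$$\Big(\sum_{i\ne a}|w_i|^2\Big)^{1/2}\le\frac{3.5\delta}{\gamma_a-3.5\delta}. \tag{B.3}$$

Let $D_0$ be the diagonal matrix of column norms of $G$. Then $\|D_0^{-1}-I\|\le e_0$, so $\|GD_0^{-1}-Q\|\le\delta'$. Row $a$ of $\hat U^HGD_0^{-1}$ is thus within $\delta'$ of the unit vector $w^H$. The sine in (ii) is at most $6.3\delta/\gamma_a+\delta'\le8\delta/\gamma_a$.

In (iii), the right side of (B.3) is at most $4.5\delta/\gamma_a$. The distance is therefore at most $4.5\sqrt2\,\delta/\gamma_a+e_0\le7\delta/\gamma_a$. ∎

**Proof of Theorem 1.** Let $\xi_t$ and $\sigma_t$ be the source differences and sums before contamination.

*Step 1: a scaling that does not depend on signs.* For $\mu>0$, iterate $D\mapsto\mu I+\operatorname{diag}F_\xi(D)$ from $\mu I$. The iterates increase and are bounded. They converge to a positive diagonal $D=D_\mu$ with

$$D=\mu I+\operatorname{diag}F_\xi(D).$$

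This matrix depends only on the moduli $|\xi_{tj}|$. Put $y_t^\circ=D^{-1/2}\xi_t$, $\rho_t^\circ=\|y_t^\circ\|^2/K$ and $u_t=y_t^\circ/\sqrt{1+\rho_t^\circ}$. Then $\|u_t\|^2\le K$ and

$$\frac1m\sum_t\operatorname{diag}(u_tu_t^H)=I-\mu D^{-1}\le I.$$

*Step 2: concentration.* Exchanging the two observations of source $j$ within pair $t$ preserves the law of the sample. It reverses the sign of $\xi_{tj}$ and leaves all sums and moduli unchanged. Conditionally on the unordered pairs, we may therefore treat the signs of the $u_{tj}$ as independent and fair, with $D$, $\rho_t^\circ$ and $g(A\sigma_t)$ fixed.

Let $D_t=\operatorname{diag}(u_tu_t^H)$ and $X_t=u_tu_t^H-D_t$. Conditionally,

$$EX_t=0,\qquad\|X_t\|\le K,\qquad EX_t^2=\|u_t\|^2D_t-D_t^2\le KD_t.$$

So (B.1) applies to the off-diagonal part of $F_{y^\circ}(I)$.

The off-diagonal part of the $t$th summand of the uncontaminated $P_{y^\circ}$ is $c_tX_t\Theta_t^2$. Here $c_t=g(A\sigma_t)(1+\rho_t^\circ)e^{-\rho_t^\circ}$ has modulus at most one, and $\Theta_t$ is the diagonal matrix of phases of $u_t$. Since $\Theta_t^2$ does not depend on the signs, (B.1) applies again.

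Now put $y_t=D^{-1/2}A^{-1}x_t$ for the observed differences. On an event $\mathcal E_\mu$ of probability at least $1-\alpha$,

$$\|F_y(I)-(I-\mu D^{-1})\|\le\varepsilon,\qquad\|P_y-\Lambda\|\le\varepsilon, \tag{B.4}$$

where $\Lambda$ is the diagonal of the uncontaminated $P_{y^\circ}$, and $\|\Lambda\|\le1$.

*Step 3: locating the truth.* Let $\mu\to0$ along a fixed sequence. With probability at least $1-\alpha$, infinitely many of the $\mathcal E_\mu$ occur. We work on this event and along these values of $\mu$. We may assume that $\hat C$ exists and that some $r_a<1$. Then $\delta=\varepsilon/\omega<1/8$, and $\delta\ge\varepsilon$ because $\omega\le1$.

Put $G=BAD^{1/2}$ and $V=GG^H$. Then $v_t=Gy_t$ and $F_v(V)=GF_y(I)G^H$. By (B.4), $F_v(V)\le(1+\varepsilon)V$, so Lemma 1(i) gives $V\ge(1-\delta)I$. This bounds $D_\mu$ below uniformly in $\mu$, and hence $\mu D_\mu^{-1}\to0$. Now (B.4) gives $F_v(V)\ge(1-\varepsilon-o(1))V$, so $V\le(1-\delta-o(1))^{-1}I$.

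Lemma 3 therefore applies with $\delta+o(1)$, and $\hat U^HG=\hat WAD^{1/2}$. Since $\iota_a$ does not depend on $\mu$, part (ii) gives $\iota_a\le r_a$ whenever $r_a<1$. The case $r_a\ge1$ is trivial.

If $r\le1/4$, part (iii) gives an ambiguity matrix $\Pi$ with $\hat WA\Pi=I+R$ and $\|R\|_F\le r$. Then $\|(I+R)^{-1}-I\|_F\le4r/3\le1/3$. Divide each row of $(I+R)^{-1}$ by its diagonal entry, whose modulus is at least $2/3$. The result is the required $I+\Delta$. ∎

**Proof of Proposition 1.** Use the scaling (4) and put $y_t=A^{-1}x_t$. By sign symmetry, the uncontaminated $F_y(I)$, $\Omega_y$ and $P_y$ have diagonal expectations. These are $I$, a matrix at least $\omega_0I$, and $\operatorname{diag}(\pi_i(g))$. Their centered summands satisfy the hypotheses of (B.1), by (4) and the inequality $\rho(1+\rho)e^{-2\rho}\le1$. With probability at least $1-2\alpha'$, all three observed matrices are within $\varepsilon'=\varepsilon(\alpha')$ of these expectations.

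On that event $\Omega_y\ge\omega_0I/2$. Lemma 1(ii), with $\delta=2\varepsilon'/\omega_0\le\Gamma_j/32$, gives a fixed point $V$ of $F_y$. Thus $\hat C=AVA^H$ exists. The matrix $G=BA$ satisfies $G^HG=V^{-1}$, so the hypotheses of Lemma 3 hold. Moreover, $\omega\ge(1-\delta)^3\omega_0/2\ge\omega_0/4$.

Let $a$ be the rank of $|\pi_j(g)|$. Lemma 3(i) gives $\gamma_a\ge\Gamma_j-7\delta\ge\Gamma_j/2$, which proves the bound on $r_a$. By Lemma 3(ii), the angle between row $a$ and the axis of source $j$ has sine at most $1/2$. So source $j$ dominates that output. ∎

**Lemma 4.** *Let $\mathcal Q(g)$ be a Hermitian form in finitely many integrals $\int g\,d\nu_l$, where the $\nu_l$ are finite complex measures on $\mathbb C^d$. If $\mathcal Q(g)\ne0$ for some bounded measurable $g$, then $\mathcal Q(g)\ne0$ for almost every weight (5).*

**Proof.** The value of $\mathcal Q$ at (5) is real-analytic in the parameters. If it vanishes on a set of positive measure, it vanishes identically. By polarization, $\mathcal Q$ then vanishes on the span of all translates of $e^{-\|q\|^2}$.

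A finite measure that annihilates these translates is zero, as its Fourier transform shows. Hence $(\int g\,d\nu_l)_l$ has the same range on this span as on all bounded measurable functions. It follows that $\mathcal Q\equiv0$. ∎

**Proof of Theorem 2.** Let $j$ be identifiable and $i\ne j$. It suffices to find a bounded $g$ with $|\pi_j(g)|\ne|\pi_i(g)|$. Lemma 4, applied to $|\pi_j|^2-|\pi_i|^2$, then gives $\Gamma_j>0$ almost surely. Proposition 1 with $\alpha'=1/n$ completes the proof.

*Case 1: one of the two sources is not normal.* By symmetry, call it $s_j$. Define finite measures on $\mathbb C$ by

$$\int f\,dM_0=E[f(\sigma_j)e^{-|\xi_j|^2/K}],\qquad\int f\,dM_2=E[f(\sigma_j)\xi_j^2e^{-|\xi_j|^2/K}].$$

Take $g(A\sigma)=f(\sigma_j)$. By independence, $\pi_j(g)$ is a positive multiple of $\int f\,dM_2$, and $\pi_i(g)$ is a multiple of $\int f\,dM_0$. Unless $M_2=cM_0$ for some constant $c$, some bounded $f$ therefore gives $\pi_i(g)=0\ne\pi_j(g)$.

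Suppose that $M_2=cM_0$, and take

$$f_\zeta(u)=\exp\big(-|u|^2/K+\operatorname{Re}(\zeta^*u)\big). \tag{B.5}$$

We have $|\sigma_j|^2+|\xi_j|^2=2|s_j|^2+2|s_j'|^2$. Hence $\int f_\zeta\,dM_2/\int f_\zeta\,dM_0$ is twice the pseudo-variance of the law of $s_j$ tilted by $\exp(-2|s_j|^2/K+\operatorname{Re}(\zeta^*s_j))$. Let $\Psi(\zeta)$ be the logarithm of the normalizing constant of this tilt. It is smooth on $\mathbb C\cong\mathbb R^2$, without any moment assumption.

The pseudo-variance has real part $\Psi_{11}-\Psi_{22}$ and imaginary part $2\Psi_{12}$, where subscripts denote partial derivatives. Both are constant. Differentiating gives $\Psi_{112}=\Psi_{122}=0$, and then $\Psi_{111}=\Psi_{222}=0$. So $\Psi$ is quadratic and the tilted law is normal. Removing the tilt shows that $s_j$ is normal, a contradiction.

*Case 2: both sources are normal.* Take $g\equiv1$. For $l=i,j$, let $a_l\ge b_l\ge0$ be the principal variances of $\xi_l$, and put $\phi_u(a)=a/(1+2ua/K)$. Then

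$$|\pi_l(1)|=E[e^{-\rho}]\,\big(\phi_1(a_l)-\phi_1(b_l)\big).$$

Since $(1+\rho)^{-1}=\int_0^\infty e^{-u(1+\rho)}du$, condition (4) reads

$$1=\int_0^\infty e^{-u}E[e^{-u\rho}]\,\big(\phi_u(a_l)+\phi_u(b_l)\big)\,du.$$

Suppose that $|\pi_i(1)|=|\pi_j(1)|$. As $\phi_1$ is strictly increasing, either $(a_i,b_i)=(a_j,b_j)$, or one pair exceeds the other in both coordinates. The latter contradicts the last display. The former gives equal circularity coefficients $(a_l-b_l)/(a_l+b_l)$, contrary to identifiability. ∎

**Proof of Theorem 3.** (i) The Hessian in Lemma 2 is non-singular, so the scaling (4) is smooth in $\tau$ near $0$. Hence $\omega_0$ stays bounded below and the $\pi_l(g)$ are differentiable. A dot denotes the derivative at $\tau=0$. At that point $\xi$ and $\sigma$ are independent, and all the $\pi_l$ equal one functional $\pi$. If $\mathcal N$ is circular, then $\pi=0$. Otherwise $\pi(1)\ne0$.

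Fix $i\ne j$ and let $g(A\sigma)=f(\sigma_j)$, where $f$ acts on the source before rescaling. With $M_0,M_2$ as above, put $m_\tau(f)=\int f\,dM_0/M_0(\mathbb C)$. Then

$$\pi_i(g)=m_\tau(f)\pi_i(1),\qquad\pi_j(g)=m_\tau(f)\pi_j(1)+\nu_\tau(f),$$

where $\nu_\tau$ is a positive multiple of $M_2-[M_2(\mathbb C)/M_0(\mathbb C)]M_0$.

At $\tau=0$ this measure vanishes for every scaling, so $\dot\nu$ may be computed at fixed scale. Suppose that $\dot\nu=0$. Testing with (B.5) shows, as before, that $\dot\Psi$ is quadratic. But $\dot\Psi(\zeta)$ is the mean of the bounded function $h_j$ under a tilted normal law, so it must be constant. Uniqueness of Laplace transforms then makes $h_j$ constant $\mathcal N$-almost everywhere, a contradiction.

Since $\dot\nu(1)=0$, there is a bounded $f$ with $m_0(f)=0$ and $\dot\nu(f)\ne0$. Its weight $g_0$ satisfies $\pi(g_0)=0$ and $\dot\pi_j(g_0)-\dot\pi_i(g_0)=\dot\nu(f)\ne0$.

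If $\mathcal N$ is circular, then also $\dot\pi_i(g_0)=0$, so the form $|\dot\pi_j|^2-|\dot\pi_i|^2$ is non-zero. Otherwise the form $\operatorname{Re}[\pi^*(\dot\pi_j-\dot\pi_i)]$ is non-zero at $1+cg_0$ for some $c\in\mathbb C$. In either case, Lemma 4 shows that for almost every weight $\Gamma_j\ge c'\tau$ for some $c'>0$ and all small $\tau>0$. Apply Proposition 1 with $\alpha'$ fixed and arbitrarily small.

(ii) Let $R$ be the real rotation of the first two coordinates through $\vartheta=c_1/(\tau_n\sqrt n)$. It preserves $\mathcal N^{\otimes d}$. Relative to that law, the densities of $s$ and $Rs$ are bounded below and differ by at most $C\tau_n\vartheta\|s\|$. Their chi-squared distance is therefore $O(c_1^2/n)$. For small $c_1$, the samples with mixing matrices $A$ and $AR$ have total variation distance at most $\alpha$.

Suppose that one matrix $\hat W$ has all interferences at most $\iota$ under both mixing matrices, where $\iota$ is small in terms of $d$. In each column-normalized gain matrix, all non-dominant entries are $O(\iota)$. Since the columns have unit length, each of these matrices is within $O(\iota)$ of a unitary ambiguity matrix. The same then holds for $X=D_1RD_2^{-1}$, where $D_1,D_2$ contain the column norms. But $|X_{12}X_{21}|/|X_{11}X_{22}|=\tan^2\vartheta$, so $\iota\ge c_2\vartheta$.

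If $\max_ar_a<c_2\vartheta$, the bounds must therefore fail for $A$ or for $AR$. Under $A$, these failures have probabilities at most $\alpha$ and $2\alpha$. ∎

**Proof of Theorem 4.** Here $\xi$ and $\sigma$ refer to the unit-variance sources, and implied constants depend only on $M$. Direct expansion gives

$$E[(\sigma_j^*)^2\xi_j^2]-E[(\sigma_j^*)^2]\,E[\xi_j^2]=2\kappa_j.$$

Put $c_{ij}=E[(h(\sigma_j)-Eh(\sigma_j))\xi_i^2]$, which is zero for $i\ne j$. Since $|Th(u)-(u^*)^2|\le|u|^4/T$, the sixth-moment bound lets us choose $T\ge1$ so that $|c_{jj}|\ge1/(MT)$.

We have $\Pr(\xi_j\ne0)\ge4/E|\xi_j|^4$, so $K>d/p$ for large $C_0$. Also $E[|\xi_i|^2\|\xi\|^2]/K=O(1/C_0)$. Thus the population matrices $F(I)$ and $\Omega$ of $\xi/\sqrt2$ are both within $O(1/C_0)$ of $I$. Apply the population version of Lemma 1(ii), whose iterates remain diagonal. For large $C_0$, the scaling (4) replaces $\xi_i$ by $\sqrt{a_i/2}\,\xi_i$ with $a_i\in[1/2,2]$, and $\omega_0\ge1/2$.

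The function $h$ is Lipschitz and $1-e^{-\rho}\le\rho$. Cauchy–Schwarz therefore gives

$$\pi_i(g_j)=a_ic_{ij}/4+O(c+1/C_0).$$

For small $c$ and large $C_0$, run $j$ has $\Gamma_j\ge1/(10MT)$. Apply Proposition 1 with $\alpha'=\alpha/(2d)$ and take a union bound over $j$. ∎

**Proof of Theorem 5.** (i) By Theorem 1, except with probability $\eta$, either the whole line is reported or $\|\Delta^\circ\|_F\le2r$. Condition on the first two blocks and assume the latter. Write $\beta_1=\|\beta\|_1$.

Along the segment from $0$ to $\Delta^\circ$, each feature is bounded by $1$. Its first derivative has empirical $L^2$ norm at most $\chi$, and its second derivative has empirical $L^1$ norm at most $\chi^2$. Each entry of $S$ thus has second derivative at most $6\chi^2$ in modulus. Taylor's formula gives

$$|\theta-\hat\theta|\le|\beta^TS(\Delta^\circ)|+2r\|\dot S^T\beta-b\|+3\beta_1\chi^2. \tag{B.6}$$

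Define $\varphi_t^\circ$ like $\varphi_t$, with $s_t^\circ$ in place of $y_t$ and expectations in place of sample means. The components of $s_t^\circ$ are independent. Hence the variables $Y_t=\beta^T\varphi_t^\circ$ are i.i.d., centered and bounded by $4\beta_1$. Let $\varsigma^2=EY_t^2$. We need three estimates.

First, $\beta^TS(\Delta^\circ)-\bar Y$ is a combination of products of two centered sample means, and its expected modulus is at most $\beta_1/N$. Except with probability $\eta$,

$$|\beta^TS(\Delta^\circ)-\bar Y|\le\beta_1/(\eta N).$$

Second, except with probability $\alpha-4\eta$,

$$|\bar Y|\le Z\varsigma/\sqrt N+4\beta_1/(\eta^2N).$$

If $\varsigma>4\beta_1/(\eta\sqrt N)$, this follows from the Berry–Esseen inequality, which bounds the error in the distribution function by $E|Y_t|^3/(2\varsigma^3\sqrt N)\le\eta/2$ [20]. Otherwise it follows from Markov's inequality.

Third, except with probability $2\eta$,

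$$\varsigma\le(\beta^T\hat\Sigma\beta)^{1/2}+4\beta_1\chi+8\beta_1/(\eta\sqrt N).$$

To see this, let $\|\cdot\|_N$ be the empirical $L^2$ norm, and assume $\varsigma>0$. Then $E|\varsigma-\|Y\|_N|\le(EY_t^4/N)^{1/2}/\varsigma\le4\beta_1/\sqrt N$. Centered features are bounded by $2$. So $\|Y-\beta^T\varphi\|_N$ is at most $4\beta_1\chi$ plus a centering error whose expectation is at most $4\beta_1/\sqrt N$. Apply Markov's inequality twice.

Substitution in (B.6) gives $|\theta-\hat\theta|\le H$. The exceptional probabilities sum to $\alpha$.

(ii) Suppose that $\ell^T\Delta=0$ almost surely for some $\Delta\ne0$. Terms from different unordered pairs are orthogonal. So for some pair with $(\Delta_{ij},\Delta_{ji})\ne0$, the two terms cancel. Both entries must then be non-zero. Taking covariances with one source while fixing the other shows that $\psi_i$ and $\psi_j$ are affine, so both sources are normal.

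Let $\Sigma_i,\Sigma_j$ be their real covariance matrices, and view $\Delta_{ij},\Delta_{ji}$ as scaled rotations of $\mathbb R^2$. Then $\Sigma_i^{-1}\Delta_{ij}=-\Delta_{ji}^T\Sigma_j^{-1}$. The two covariance matrices therefore have the same eigenvalue ratio, contrary to identifiability. Thus $\mathcal I>0$.

Write $\tilde O$ for stochastic order up to powers of $\log n$. The proof of Theorem 2 gives $\Gamma_j>0$ for all $j$. Proposition 1 and Theorem 1 then show that $r$ and $\|\Delta^\circ\|_F$ are $\tilde O(n^{-1/3})$. By the singular value bounds in the proof of Proposition 1, $s^\circ=\Pi s$, where $\Pi$ lies in a fixed compact set of ambiguity matrices with probability tending to one.

By independence and integration by parts, the population Jacobian at $s^\circ$ is $E[\varphi^\circ\ell^T]$. In both later blocks, Chebyshev's inequality and the derivative bounds on the features give

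$$\dot S=E[\varphi^\circ\ell^T]+\tilde O(n^{-1/3}),\qquad\hat\Sigma=E[\varphi^\circ\varphi^{\circ T}]+\tilde O(n^{-1/3}). \tag{B.7}$$

The span of the $f_l$ is dense in $L^2$ of every probability law on $\mathbb C$. Hence the projection of $\ell$ on the span of the entries of $\varphi^\circ$ converges to $\ell$ as $J\to\infty$. Fix $\Pi$, $b$ and $e_1>0$. Some finite set of features then has a population Jacobian of full column rank, and admits a feasible coefficient vector with variance at most $b^T\mathcal I^{-1}b+e_1$.

Under small changes of $\Pi$, $b$ and the Jacobian, a small correction of that vector restores feasibility. Compactness and (B.7) now show that the minimum in (b′) is at most $b^T\mathcal I^{-1}b+o_P(1)$. In particular, $\|\beta\|^2=O_P(J)$ and $\beta_1=\tilde O(1)$.

By (B.7), $E[(\beta^T\varphi^\circ)\ell]=b+o_P(1)$. Cauchy–Schwarz gives $E(\beta^T\varphi^\circ)^2\ge b^T\mathcal I^{-1}b-o_P(1)$. On the last block, therefore,

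$$\beta^T\hat\Sigma\beta=b^T\mathcal I^{-1}b+o_P(1),\qquad\|\dot S^T\beta-b\|=\tilde O(n^{-1/3}),\qquad\chi=\tilde O(n^{-1/3}).$$

All terms of $H$ after the first are $\tilde O(n^{-2/3})$. Since $N/n\to1$ and $\eta\to0$, the result follows. ∎

## References

[1] E. Ollila, V. Koivunen, Complex ICA using generalized uncorrelating transform, Signal Process. 89 (2009).

[2] J. Eriksson, V. Koivunen, Complex random vectors and ICA models: identifiability, uniqueness, and separability, IEEE Trans. Inf. Theory 52 (2006).

[3] F. Meinecke, A. Ziehe, M. Kawanabe, K.-R. Müller, A resampling approach to estimate the stability of one-dimensional or multidimensional independent components, IEEE Trans. Biomed. Eng. 49 (2002).

[4] A. Chen, P.J. Bickel, Efficient independent component analysis, Ann. Statist. 34 (2006).

[5] N. Goyal, S. Vempala, Y. Xiao, Fourier PCA and robust tensor decomposition, arXiv:1306.5825.

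[6] A. Auddy, M. Yuan, Large dimensional independent component analysis: statistical optimality and computational tractability, arXiv:2303.18156.

[7] J.-M. Dufour, Some impossibility theorems in econometrics with applications to structural and dynamic models, Econometrica 65 (1997).

[8] T. Drautzburg, J.H. Wright, Refining set-identification in VARs through independence, J. Econometrics 235 (2023).

[9] A. Lee, G. Mesters, Locally robust inference for non-Gaussian linear simultaneous equations models, J. Econometrics 240 (2024).

[10] H. Oja, S. Sirkiä, J. Eriksson, Scatter matrices and independent component analysis, Austrian J. Statist. 35 (2006).

[11] K. Nordhausen, D.E. Tyler, A cautionary note on robust covariance plug-in methods, Biometrika 102 (2015).

[12] J.T. Kent, D.E. Tyler, Redescending M-estimates of multivariate location and scatter, Ann. Statist. 19 (1991).

[13] A. Yeredor, Blind source separation via the second characteristic function, Signal Process. 80 (2000).

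[14] K. Todros, A.O. Hero, Measure transformed independent component analysis, arXiv:1302.0730.

[15] J. Anderson, N. Goyal, A. Nandi, L. Rademacher, Heavy-tailed independent component analysis, in: Proc. IEEE FOCS, 2015.

[16] E. Lukacs, A characterization of the normal distribution, Ann. Math. Statist. 13 (1942).

[17] J.P. Romano, M. Wolf, Finite sample nonparametric inference and large sample efficiency, Ann. Statist. 28 (2000).

[18] R.L. Berger, D.D. Boos, P values maximized over a confidence set for the nuisance parameter, J. Amer. Statist. Assoc. 89 (1994).

[19] J.A. Tropp, User-friendly tail bounds for sums of random matrices, Found. Comput. Math. 12 (2012).

[20] I. Shevtsova, On the absolute constants in the Berry–Esseen type inequalities for identically distributed summands, arXiv:1111.6554.
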